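\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[The Price of Frozen Bandwidths]{The Price of Frozen Bandwidths for the Wolverton-Wagner Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recursive kernel density estimator cannot revise the bandwidths it has already used. This paper determines, up to constants and for all $n$ and $N$, the best factor in an $\mathbb L^1$ oracle inequality valid for every density on $\R^d$, when the bandwidths are selected on $n$ observations and used on $N$. For a nonnegative kernel on the line, the factor is $\max\{1,N/(n\log(en^{9/2}/N))\}^{2/7}$ if $N\le n^{9/2}$, and $(N/n^2)^{2/5}$ otherwise. The optimal factor for Wolverton-Wagner's estimator follows, for any prescribed schedule of selections.
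\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X_1,X_2,\dots$ be independent random vectors of $\R^d$ with a common density $f$, on which nothing is assumed.

Given a kernel $K$ and a sequence $\mathbf h=(h_k)$ of positive bandwidths, the estimator of Wolverton and Wagner \cite{WW} is
\[
\widehat f_{N,\mathbf h}(x):=\frac1N\sum_{k=1}^NK_{h_k}(x-X_k),\qquad K_h:=h^{-d}K(\cdot/h).
\]
When all the $h_k$ equal $h$, it is Parzen-Rosenblatt's estimator $\widehat f_{N,h}$. Its appeal is the recursion
\[
\widehat f_{N,\mathbf h}=\frac{N-1}{N}\,\widehat f_{N-1,\mathbf h}+\frac1N\,K_{h_N}(\cdot-X_N),
\]
which is usable only if $h_k$ is fixed for good when $X_k$ arrives.

For smooth densities, the efficiency of such estimators was studied by Hall and Patil \cite{HP}, and plug-in bandwidths by Slaoui \cite{Sla}. Comte and Marie \cite{CM} adapted the methods of Goldenshluger and Lepski \cite{GL} and of Lacour {\it et al.} \cite{LMR} to the choice of $\gamma$ in $h_k=k^{-\gamma}$, and proved $\mathbb L^2$ oracle inequalities for bounded densities. They point out that an exponent computed from the whole sample breaks the recursion. One of their remedies is to select it on a preliminary sample and then to \emph{freeze} it. Their experiments show a loss of accuracy, for which they give no bound.

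The same issue arises when a bandwidth is selected on subsamples of size $n$ of a large data set of size $N$, as in Hall and Robinson \cite{HR} and Barreiro-Ures {\it et al.} \cite{BCFH}. There the bandwidth is multiplied by $(n/N)^{1/5}$, which is justified for a fixed smooth density on the line. For arbitrary densities, the natural loss is the $\mathbb L^1$-distance, and the reference result is due to Devroye and Lugosi \cite{DL96,DL97}. Their bandwidth has at most about three times the risk of the best one, up to a remainder of order $\sqrt{\log(N)/N}$, but it is computed from all $N$ observations.

We ask how much is lost, for the least favourable density, when the selection sees only $n$ observations, and we answer up to constants for all $n$ and $N$ (Theorem \ref{main}). Take $d=1$ and $K\ge0$. An oracle inequality at size $n$ only guarantees the factor $(N/n)^{2/5}$ at size $N$. The optimal factor turns out to be
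\[
\max\left\{1,\frac{N}{n\log(en^{9/2}/N)}\right\}^{2/7}\ \text{ if } N\le n^{9/2},
\qquad
\left(\frac N{n^2}\right)^{2/5}\ \text{ if } N\ge n^{9/2}.
\]
One frozen bandwidth attains it, and a whole frozen sequence $\mathbf h$ cannot do better. We deduce the optimal factor of a recursive estimator whose bandwidth is selected again at prescribed times (Theorem \ref{recursive}). For instance, with $J$ selections, the best factor that holds at all sample sizes up to $N$ has order $(N/\log^JN)^{2/(5+7J)}$.

Our tools come from functional estimation and testing. Lepski {\it et al.} \cite{LNS} estimated an $\mathbb L^1$-norm in Gaussian noise by deconvolving a trigonometric approximation of $|x|$, and obtained lower bounds by matching moments. We use both ideas, the second with Chebyshev polynomials as in Wu and Yang \cite{WY}. For discrete distributions, the gain from $n$ to $n\log n$ observations is well known, see \cite{VV,OSW,JHW,HO}. The closest work is that of Canonne {\it et al.} \cite{CJKL} on tolerant testing, whose upper and lower bounds differ by a logarithm. We borrow from it the use of weights estimated on a separate sample, and our lower bound rests on a trade-off of the same type as theirs. These works do not treat bandwidth selection, where there is no given alphabet or scale, and where the bias of an arbitrary density cannot be estimated.

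Section \ref{risk} describes the $\mathbb L^1$-risk and states the main theorem. Section \ref{rules} constructs the selection rules. Section \ref{WWsection} contains the lower bound and the results on recursive estimation. Section \ref{conclusion} lists some limits of this work, and Section \ref{proofs} contains the proofs.

\medskip\noindent\textbf{Notation.}
\begin{enumerate}
\item $|x|$ is the supremum norm on $\R^d$, $\|\cdot\|_p$ is the norm of $\mathbb L^p(\R^d)$, and $\mathcal F$ is the Fourier transform. $K^+$ and $K^-$ are the positive and negative parts of $K$.
\item $a\lesssim b$ means $a\le cb$, where $c$ depends only on $K$ and $d$, and $a\asymp b$ means $a\lesssim b\lesssim a$. No constant depends on $f$.
\item A number is \emph{dyadic} if it belongs to $2^{\mathbb Z}$. $\Q_h$ is the partition of $\R^d$ into the cubes $h(j+[0,1)^d)$, $j\in\mathbb Z^d$, and $P(C):=\int_Cf$.
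\item $\chi_m(x):=\min(x,\sqrt{x/m})$ for $m>0$ and $x\ge0$.
\end{enumerate}

\section{Bounds on the $\mathbb L^1$-risk and the price of freezing}\label{risk}
The following assumption is in force in the whole paper.

\begin{assumption}\label{kernel}
The kernel $K$ is even, $\int K=1$, and $|K(x)|\le ce^{-|x|/c}$ for some $c>0$. For some even integer $s\ge2$,
\[
|1-\mathcal FK(\xi)|\asymp\min(1,|\xi|^s),\qquad\xi\in\R^d.
\]
\end{assumption}

\noindent\textbf{Example.} Every even probability density that satisfies the exponential bound is such a kernel, with $s=2$. The four kernels used in \cite{CM} satisfy $1-\mathcal FK(\xi)=(1-e^{-\xi^2/2})^{s/2}$ with $s=2,4,6,8$.

\medskip
Set
\[
\alpha:=\frac s{2s+d},\qquad q:=4+\frac ds,\qquad\text{so that}\qquad \frac1{q-2}=\alpha,\qquad\frac1{q-1}=\frac s{3s+d}.
\]
The risk and the oracle risk are
\[
R_N(f,h):=\E\|\widehat f_{N,h}-f\|_1,\qquad R_N^*(f):=\inf_{h>0}R_N(f,h).
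\]
They are described by
\[
B(h):=\|K_h*f-f\|_1,\qquad V(h,m):=\sum_{C\in\Q_h}\chi_m(P(C)),
\]
\[
r(m):=\inf_{h\text{ dyadic}}\{B(h)+V(h,m)\}.
\]
The next result is a version, uniform in $f$, of classical facts of the $\mathbb L^1$ theory (see Devroye and Gy\"orfi \cite{DG}).

\begin{proposition}\label{equiv}
For every density $f$, $h>0$ and $N\ge1$,
\[
R_N(f,h)\asymp B(h)+V(h,N)\qquad\text{and}\qquad R_N^*(f)\asymp r(N).
\]
Moreover, for $1\le m\le m'$,
\begin{equation}\label{scaling}
r(m')\le r(m)\lesssim(m'/m)^\alpha r(m')\qquad\text{and}\qquad r(m)\gtrsim m^{-\alpha}.
\end{equation}
\end{proposition}

An \emph{$n$-selector} is a positive measurable function of an $n$-sample from $f$, called the pilot, and of independent auxiliary randomness. It may depend on $K$, $n$ and $N$, but not on $f$. The \emph{price of freezing} is
\[
\mathfrak C(n,N):=\inf_{\widetilde h}\sup_f\frac{\E R_N(f,\widetilde h)}{R_N^*(f)},
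\]
where $\widetilde h$ ranges over all $n$-selectors and $f$ over all densities on $\R^d$.

\begin{theorem}\label{main}
For all integers $n,N\ge1$, $\mathfrak C(n,N)\asymp\Phi(n,N)$, where
\[
\Phi(n,N):=
\begin{cases}
\displaystyle\max\left\{1,\frac{N}{n\log(en^q/N)}\right\}^{s/(3s+d)}&\text{if }N\le n^q,\\[3mm]
\displaystyle\left(N/n^2\right)^{s/(2s+d)}&\text{if }N\ge n^q.
\end{cases}
\]
\end{theorem}

\noindent\textbf{Remark.} The formula comes from the following dilemma. For $\rho\in[1,n]$, set
\[
L_\rho:=n\rho\log(en/\rho),\qquad N_\rho:=\rho^{1/\alpha}L_\rho.
\]
The pilot cannot distinguish a density made of about $L_\rho$ narrow spikes from a smooth density contaminated by spikes of total mass about $1/\rho$. No bandwidth suits both. The two oracle risks are at most of order $(L_\rho/N)^\alpha$ and $1/\rho+N^{-\alpha}$, and these balance at $N=N_\rho$. With $T=n/\rho$, we have $n^q/N_\rho=T^{q-1}/\log(eT)\in[T^{q-2},T^{q-1}]$, and therefore
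\begin{equation}\label{param}
\Phi(n,N_\rho)\asymp\rho,\qquad N_1=n\log(en),\qquad N_n=n^q.
\end{equation}
Beyond $n^q$, the obstacle is a density with so many spikes that the pilot visits none of them twice.

\section{The selection rules}\label{rules}
\subsection{Unbiased estimators from Poisson counts}
The bias and the stochastic term involve absolute values and square roots of cell probabilities. We replace $|x|$ by a smooth function that can be estimated without bias. For $\lambda\ge0$, set
\[
\phi_\lambda(x):=\int_0^1\frac{1-e^{\lambda t^2/2}\cos(tx)}{t^2}\,dt,\qquad\phi:=\phi_0.
\]
For integers $i,j\ge0$, let $\Gamma_i$ and $\Gamma'_j$ be independent Gamma variables with unit scale and shapes $i+1/2$ and $j+1/2$. For $\ell>0$, define the numbers
\begin{align*}
F_\ell(i)&:=\ell^{-1}\,\E\,\phi_{\ell/2}\big(\sqrt{\ell\Gamma_i}\big),\\
G_\ell(i,j)&:=\ell^{-1}\,\E\Big[\phi_\ell\Big(\sqrt{\ell\Gamma_i}+\sqrt{\ell\Gamma_j'}\Big)\,\phi_\ell\Big(\sqrt{\ell\Gamma_i}-\sqrt{\ell\Gamma'_j}\Big)\Big].
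\end{align*}

\begin{lemma}\label{poisson}
Let $Y,Y'$ be independent Poisson variables with means $u,v\ge0$. Let $p\ge2$, and let $c_p$ denote a constant depending only on $p$.
\begin{enumerate}
\item For $\ell>0$, $F_\ell(0)=0$, $\E F_\ell(Y)\asymp\chi_\ell(u)$, and
\[
\E|F_\ell(Y)-\E F_\ell(Y)|^p\le c_pe^{p\ell}(u+u^{p/2}).
\]
\item For $\ell\ge1$, $G_\ell(i,j)=0$ whenever $i+j\le1$, and
\[
\E G_\ell(Y,Y')\asymp\frac{\ell(u-v)^2}{1+\sqrt{\ell v}+\ell|u-v|}.
\]
With $y:=\min(u+v,(u+v)^2)$,
\[
\E|G_\ell(Y,Y')-\E G_\ell(Y,Y')|^p\le c_pe^{p\ell}(y+y^{p/2}).
\]
\end{enumerate}
\end{lemma}

The counts are produced as follows. Set
\[
\kappa_j:=\sup_{|x-j|\le1}|K(x)|\quad(j\in\mathbb Z^d),\qquad\kappa:=\sum_j\kappa_j\ge\|K\|_1,\qquad\nu:=\frac n{10\kappa}.
\]
Cut from the pilot five consecutive subsamples whose sizes are independent Poisson variables with mean $n/10$. If the pilot is too short, the rules below return the bandwidth $1$. Were the pilot unlimited, the subsamples would be independent Poisson processes with intensity $\kappa\nu f$. Thinning and independent random translations turn such a process into one with intensity $\nu\,\mu*f$, for any known measure $\mu$ of mass at most $\kappa$. For each dyadic $h$, we thus get five independent Poisson processes:
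\[
\begin{array}{c|c|c|c|c}
\text{process}&\Pi^0\text{ and }\Pi^1&\overline\Pi_h&\Pi_h^+&\Pi_h^-\\ \hline
\text{intensity}&\nu f&\nu\sum_j\kappa_jf(\cdot-hj)&\nu K_h^+*f&\nu(f+K_h^-*f)
\end{array}
\]
The first two do not depend on $h$. The last two intensities differ by $\nu$ times the bias function.

\subsection{Definition of the rules and oracle inequality}
Set $\delta:=d/(2s+2d)$ and $\varepsilon:=\delta(1-2\alpha)/10$. For each $\rho\in[1,n]$, we define an $n$-selector $\widetilde h_\rho$. It equals $1$ if $n$ is less than a constant $n_0$, or if the set from which it is chosen is empty.

\medskip\noindent\textbf{The case $\rho\le n^{1-\delta}$.} This rule is of Lepski's type \cite{Lep}. Round $\rho$ down to a power of $2^d$, and set
\[
\ell:=\varepsilon\log n,\qquad M:=\nu\ell,\qquad L:=\rho M.
\]
Let $\mathcal H$ be the set of dyadic numbers that lie within a factor $n^{10}$ of the distance between some two distinct points of $\Pi^0$. For dyadic $h,\eta$ with $(h/\eta)^d\ge\rho^2$, set $m:=L(\eta/h)^d$ and
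\begin{align*}
w_C&:=\min\Big\{\rho,\ \sqrt\rho+\rho n^\varepsilon\big(1+m\overline\Pi_h(C)/\nu\big)^{-1/2}\Big\},\qquad C\in\Q_h,\\
\widehat\Psi(h,\eta)&:=\frac1\nu\sum_{C\in\Q_h}w_C\sum_{Q\in\Q_\eta,\,Q\subset C}G_\ell\big(\Pi_h^-(Q),\Pi_h^+(Q)\big),\\
\widehat V(h,\eta)&:=\frac1\nu\sum_{C\in\Q_h}F_{m/\nu}\big(\Pi^1(C)\big).
\end{align*}
These sums have finitely many nonzero terms. The pair $(h,\eta)$ is \emph{accepted} if $\widehat\Psi(h,\eta)\le\upsilon\widehat V(h,\eta)$, where $\upsilon>0$ is a constant. Let $\widehat h$ be the largest $h\in\mathcal H$ such that $(h,\eta)$ is accepted for all $\eta\in\mathcal H$ with $(h/\eta)^d\ge\rho^2$. The rule returns
\[
\widetilde h_\rho:=\rho^{-2/d}\,\widehat h.
\]

\noindent\textbf{The case $\rho>n^{1-\delta}$.} This rule looks for the first scale at which enough points collide. Set
\[
T:=n/\rho,\qquad\ell:=1+\tfrac14\log T,\qquad M:=\nu\ell,\qquad L:=\rho M.
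\]
Let $\mathcal H'$ be the finite set of dyadic $h$ such that some two points of $\Pi^0$ share a cube of $\Q_h$ but no cube of $\Q_{h/2}$. The rule returns
\[
\widetilde h_\rho:=\min\{h\in\mathcal H':\widehat U(h)\ge T\},\qquad\widehat U(h):=\sum_{C\in\Q_h}G_\ell(\Pi^1(C),0).
\]

\begin{proposition}\label{upper}
There are constants $\upsilon$ and $n_0$, depending only on $K$ and $d$, such that for every $n\ge1$, $\rho\in[1,n]$, $N\ge N_\rho$ and every density $f$,
\[
\E R_N(f,\widetilde h_\rho)\lesssim\rho\,(N/N_\rho)^\alpha\,R_N^*(f).
\]
\end{proposition}

\noindent\textbf{Remark.} The inequality has no remainder term, and the oracle ranges over all $h>0$.

\section{Wolverton-Wagner's estimator with frozen bandwidths}\label{WWsection}
\subsection{The lower bound}
Giving each observation its own frozen bandwidth does not lower the price.

\begin{proposition}\label{lower}
Let $n,N\ge1$. Let $h_1,\dots,h_N$ be $n$-selectors computed from one pilot, which is either $(X_1,\dots,X_n)$ or independent of $(X_k)$. Then
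\[
\sup_f\frac{\E\|\widehat f_{N,\mathbf h}-f\|_1}{R_N^*(f)}\gtrsim\Phi(n,N).
\]
\end{proposition}

\noindent\textbf{Remark.} The densities used in the proof are mixtures of translates of one smooth compactly supported density, and the problem is invariant under dilations. Hence the bound remains true if $f$ is restricted to any one of the H\"older or Nikol'ski balls on the real line considered in \cite{CM}.

\subsection{Recursive estimation under a schedule}
A \emph{schedule} is a nondecreasing sequence of integers $0\le n(k)<k$, $k\ge1$. The sequence $\mathbf h$ \emph{follows} the schedule if each $h_k$ is a function of $X_1,\dots,X_{n(k)}$ and of auxiliary randomness. The estimator then obeys the recursion of the introduction. Its factor up to time $N$ is
\[
\mathfrak F_N(\mathbf h):=\max_{k\le N}\ \sup_f\frac{\E\|\widehat f_{k,\mathbf h}-f\|_1}{R_k^*(f)}.
\]
Set $\Phi(0,k):=\Phi(1,k)=k^\alpha$.

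\begin{theorem}\label{recursive}
For every schedule, there is a sequence $\mathbf h$ following it such that
\[
\mathfrak F_N(\mathbf h)\lesssim\max_{k\le N}\Phi(n(k),k)\qquad\text{for all }N\ge1.
\]
Every sequence following the schedule satisfies the reverse inequality. The constants do not depend on the schedule.
\end{theorem}

Selecting at prescribed times $t_1<t_2<\cdots$ corresponds to $n(k)=\max\{t_j:t_j<k\}$, with $\max\emptyset=0$.

\begin{corollary}\label{times}
\begin{enumerate}
\item Fix $J\ge1$. The infimum of $\mathfrak F_N(\mathbf h)$ over all choices of at most $J$ prescribed selection times, and all $\mathbf h$ following them, has order
\[
\left(\frac{N}{\log^JN}\right)^{s/(2s+d+J(3s+d))}\qquad\text{as }N\to\infty.
\]
\item An infinite sequence of selection times allows $\sup_N\mathfrak F_N(\mathbf h)<\infty$ if and only if $t_{j+1}=O(t_j\log t_j)$. Thus $(1+o(1))\log N/\log\log N$ selections before time $N$ are necessary and sufficient for a bounded factor.
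\end{enumerate}
\end{corollary}

\section{Concluding remarks}\label{conclusion}
For the $\mathbb L^1$-loss, the freezing strategy of \cite{CM} has a price whose order is now known for every pair of sample sizes. With infrequent selections, a recursive estimator matches the best Parzen-Rosenblatt estimator up to a constant, at all times and for all densities.

Our rules are designed to attain the optimal order. Their constants have not been optimized, and we make no claim about moderate samples. The pilot has to be available at each selection time. We have not treated the MISE, selection times chosen from the data, or oracles with non-constant bandwidths.

\section{Proofs}\label{proofs}
\subsection{Proof of Proposition \ref{equiv}}
The function $\chi_m$ is nondecreasing, concave and subadditive, and
\[
\chi_m(tx)\le\max(t,\sqrt t)\chi_m(x),\qquad t\chi_m(x/t)=\chi_{m/t}(x)\qquad(t>0).
\]
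We use without mention that $B\le1+\|K\|_1$, that $V\le1$, that $V(h,m)=1$ for $m\le1$, and that
\[
V(h,m')\le V(h,m)\le\sqrt{m'/m}\;V(h,m')\qquad(m\le m').
\]
For dyadic $\eta\le h$, $C\in\Q_h$ and $Q\in\Q_\eta$ with $Q\subset C$, set $t:=(h/\eta)^d$ and
\[
\overline P(C):=\sum_j\kappa_jP(C-hj),\qquad\overline p_Q:=\frac{\overline P(C)}t,\qquad b_Q:=\left|\int_Q(K_h*f-f)\right|.
\]
Since $|K_h|*f\le h^{-d}\overline P(C)$ on $C$,
\begin{equation}\label{cells}
\int_Q|K_h|*f\le\overline p_Q,\qquad|b_Q-P(Q)|\le\overline p_Q,\qquad\sum_Q\overline p_Q=\kappa,\qquad\sum_Qb_Q\le B(h).
\end{equation}

\begin{lemma}\label{det}
Let $m>0$. In (2)--(4), let $\eta\le h$ be dyadic.
\begin{enumerate}
\item $B(\lambda h)\lesssim\max(1,\lambda^s)B(h)$ for all $\lambda,h>0$.
\item $V(h,m)\le V(\eta,m)\le V(h,m/t)$ and $\sum_Q\chi_m(\overline p_Q)\lesssim V(h,m/t)$.
\item $V(h,m/t)\lesssim V(\eta,m)+\sum_Q(P(Q)-2\overline p_Q)_+\le V(\eta,m)+B(h)$.
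\item $B(h)\lesssim\sum_Qb_Q+B(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We follow Shapiro's comparison method \cite{Sha}. Let $\mathcal A=\mathcal F\mathbb L^1$, with the norm inherited from $\mathbb L^1$, which is invariant under dilations. The function $\sigma:=1-\mathcal FK$ is real and smooth. It tends to $1$ at infinity and vanishes only at $0$, so it is positive elsewhere. Its Taylor polynomial $\sigma_s$ of degree $s$ is homogeneous, and $\sigma_s(\xi)\asymp|\xi|^s$. Set $\beta:=\sigma/\sigma_s$, with $\beta(0):=1$.

Let $0\le\zeta\le1$ be smooth, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$, and set $\zeta_j:=\zeta(2^{-j}\cdot)-\zeta(2^{1-j}\cdot)$. Then
\[
\beta=\zeta+\sum_{j\le0}\zeta_j(\beta-1)+\sigma\sum_{j\ge1}\zeta_j/\sigma_s.
\]
After dilation by $2^j$, the terms of the two sums are supported in a fixed annulus, and their derivatives of each order are $O(2^j)$ and $O(2^{-js})$ respectively. Hence $\beta\in\mathcal A$.

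By Wiener's lemma, an element of $\mathbb C+\mathcal A$ that vanishes neither on $\R^d$ nor at infinity is invertible in $\mathbb C+\mathcal A$. Applied to $\beta+1-\zeta(\cdot/2)$ and to $\sigma+\zeta(2\,\cdot)$, this shows that $\zeta/\beta$ and $(1-\zeta)/\sigma$ belong to $\mathbb C+\mathcal A$. Finally,
\[
\sigma(\lambda\,\cdot)=\sigma\times\left[\lambda^s\beta(\lambda\,\cdot)\frac\zeta\beta+\sigma(\lambda\,\cdot)\frac{1-\zeta}\sigma\right],
\]
and the bracket is the Fourier transform of a measure of total variation $\lesssim\lambda^s+1$. After scaling by $h$, convolution with this measure maps $f-K_h*f$ to $f-K_{\lambda h}*f$.

(2) The first two inequalities follow from subadditivity and concavity. Moreover,
\[
\sum_Q\chi_m(\overline p_Q)=\sum_C\chi_{m/t}(\overline P(C))\le\kappa'\,V(h,m/t),\qquad\kappa':=\sum_j\max(\kappa_j,\sqrt{\kappa_j})\ge1.
\]

(3) Let $A:=4\kappa'^2$, and call $C$ good if $\overline P(C)\le AP(C)$. By the last display, the other cubes contribute at most $A^{-1/2}\kappa'V(h,m/t)=V(h,m/t)/2$ to $V(h,m/t)$. Set $\theta_C:=\min(1,(mP(C)/t)^{-1/2})$, so that $\chi_{m/t}(P(C))=\theta_CP(C)$. If $Q$ lies in a good cube $C$, then $x_Q:=\min(P(Q),2\overline p_Q)\le2AP(C)/t$, and so
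\[
\chi_m(P(Q))\ge\chi_m(x_Q)\ge(2A)^{-1/2}\theta_Cx_Q.
\]
Summing gives $\sqrt{2A}\,V(\eta,m)\ge V(h,m/t)/2-\sum_Q(P(Q)-2\overline p_Q)_+$. The second inequality of (3) follows from (\ref{cells}).

(4) Let $E_\eta$ be the operator of averaging over the cubes of $\Q_\eta$, and let $u:=K_h*f-f$. For $v\in\mathbb L^1$, $\|v-E_\eta v\|_1\le2^d\sup_{|y|\le\eta}\|v(\cdot+y)-v\|_1$. Translations are continuous in $\mathbb L^1$, so for a large constant $\lambda$, the function $v:=K_{\lambda\eta}*u$ satisfies $\|v-E_\eta v\|_1\le\|u\|_1/2$. By (1), $\|u-v\|_1\le(1+\|K\|_1)B(\lambda\eta)\lesssim B(\eta)$. The claim follows from
\[
\|u\|_1\le\|E_\eta u\|_1+2\|u-v\|_1+\|v-E_\eta v\|_1,\qquad\|E_\eta u\|_1=\sum_Qb_Q.\qedhere
\]
\end{proof}

We first prove (\ref{scaling}). Let $\lambda$ be dyadic with $\lambda\le(m'/m)^{1/(2s+d)}<2\lambda$. For dyadic $\eta$, Lemma \ref{det}(1),(3) gives
\[
B(\lambda\eta)+V(\lambda\eta,m)\lesssim\lambda^sB(\eta)+V(\eta,m\lambda^d)\lesssim\lambda^s\big(B(\eta)+V(\eta,m')\big).
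\]
This proves the first part, and the second follows from $r(1)\ge1$.

For any $h>0$, let $h'\in[h,2h)$ be dyadic. A cube of $\Q_h$ meets at most $2^d$ cubes of $\Q_{h'}$, so $V(h',N)\le2^dV(h,N)$. Also $B(h')\lesssim B(h)$. Therefore
\begin{equation}\label{nondyadic}
B(h)+V(h,N)\gtrsim r(N)\gtrsim N^{-\alpha}.
\end{equation}

It remains to compare $V(h,N)$ with $\Sigma:=\E\|\widehat f_{N,h}-K_h*f\|_1$. For $C\in\Q_h$ and $x\in C+hj$, the variables $K_h(x-X_k)\mathbf 1_C(X_k)$ are bounded by $h^{-d}\kappa_j\mathbf 1_C(X_k)$ in absolute value. By their first two moments, the mean absolute deviation of their average is at most $2h^{-d}\kappa_j\chi_N(P(C))$. Integrating in $x$ and summing over $C$ gives $\Sigma\le2\kappa V(h,N)$.

Conversely, the Marcinkiewicz-Zygmund inequality states that $\E|\sum\xi_k|\gtrsim\E(\sum\xi_k^2)^{1/2}$ for independent centered variables. It yields
\[
\Sigma+\frac{\|K\|_1}{\sqrt N}\gtrsim\frac1N\,\E\int\Big(\sum_kK_h(x-X_k)^2\Big)^{1/2}dx.
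\]
Choose an integer $a$ with $\int_{|x|\le a}|K|\ge1/2$. The sets $C^+:=C+[-ah,ah]^d$ have bounded overlap. If $Z_C$ is the number of observations in $C$, Minkowski's inequality gives
\[
\int_{C^+}\Big(\sum_{k:X_k\in C}K_h(x-X_k)^2\Big)^{1/2}dx\ge\frac{\sqrt{Z_C}}2.
\]
By H\"older's inequality, $\E\sqrt{Z_C}\ge(\E Z_C)^{3/2}(\E Z_C^2)^{-1/2}\gtrsim N\chi_N(P(C))$. Thus $V(h,N)\lesssim\Sigma+N^{-1/2}$.

Since $\max(B(h),\Sigma/2)\le R_N(f,h)\le B(h)+\Sigma$, we have obtained
\[
R_N(f,h)\lesssim B(h)+V(h,N)\lesssim R_N(f,h)+N^{-1/2}.
\]
As $\alpha<1/2$, (\ref{nondyadic}) lets us drop $N^{-1/2}$ when $N$ is at least a constant $N'$. By convexity, $R_N$ is nonincreasing in $N$, so $R_N(f,h)\ge R_{N'}(f,h)\gtrsim1$ for $N<N'$. This proves the first equivalence. The second follows from it and (\ref{nondyadic}). \qed

\subsection{Proof of Lemma \ref{poisson}}
Let $Z$ be a standard Gaussian variable. We have $\phi(x)=|x|\int_0^{|x|}(1-\cos t)t^{-2}dt$ and $\phi'(x)=\int_0^xt^{-1}\sin t\,dt$. Hence
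\[
\phi(x)\asymp\frac{x^2}{1+|x|},\qquad|\phi'(x)|\le\min(|x|,2).
\]
From the definition of $\phi_\lambda$ and the convexity of the exponential,
\[
\E\phi_\lambda(x+\sqrt\lambda Z)=\phi(x),\qquad|\phi_\lambda-\phi|\le e^{\lambda/2}-1.
\]
Take the Gamma variables independent of $(Y,Y')$. By the classical representation of the noncentral chi-square law, $\Gamma_Y$ is distributed as $(\sqrt u+Z/\sqrt2)^2$: both have Laplace transform $(1+t)^{-1/2}e^{-ut/(1+t)}$. Set $a:=\sqrt{\ell u}$ and $b:=\sqrt{\ell v}$.

(1) Since $\phi_{\ell/2}$ is even, $\ell F_\ell(Y)$ is a conditional expectation of a variable distributed as $\phi_{\ell/2}(a+\sqrt{\ell/2}\,Z)$. Its mean is $\phi(a)\asymp\ell\chi_\ell(u)$. Taking $u=0$ gives $F_\ell(0)=0$. Furthermore,
\[
|\phi_{\ell/2}(a+\sqrt{\ell/2}\,Z)-\phi(a)|\le\ell|Z|(\sqrt u+|Z|)+\ell e^\ell.
\]
By Jensen's inequality, this proves the moment bound for $u\ge1$. For $u\le1$ and $i\ge1$, $\PP(Y=i)$ is at most $eu$ times its value at $u=1$. Hence $\E|F_\ell(Y)|^p\le c_pe^{p\ell}u$, which gives the remaining case.

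(2) The function $(x,x')\mapsto\phi_\ell(x+x')\phi_\ell(x-x')$ is even in each variable. Therefore $\ell G_\ell(Y,Y')$ is a conditional expectation of a variable distributed as
\[
\phi_\ell(a+b+\sqrt\ell Z_1)\,\phi_\ell(a-b+\sqrt\ell Z_2),
\]
where $Z_1,Z_2$ are independent standard Gaussian variables. Its mean is
\[
\phi(a+b)\phi(a-b)\asymp\frac{(a^2-b^2)^2}{1+a+b+|a^2-b^2|}\asymp\frac{(a^2-b^2)^2}{1+b+|a^2-b^2|},
\]
because $a\le b+|a^2-b^2|^{1/2}$. Each factor differs from its mean by at most $2\sqrt\ell|Z_i|+e^{\ell/2}$, and $\phi(a\pm b)\le3\sqrt{\ell z}$, where $z:=u+v$. This proves the moment bound for $z\ge1$.

The power series $e^z\E G_\ell(Y,Y')=\sum G_\ell(i,j)u^iv^j/(i!j!)$ is $O(z^2)$ at the origin, so $G_\ell(i,j)=0$ for $i+j\le1$. For $z\le1$ and $i+j\ge2$, $\PP(Y=i,Y'=j)$ is at most $e^2z^2$ times its value at $u=v=1$. Hence $\E|G_\ell(Y,Y')|^p\le c_pe^{p\ell}z^2$. \qed

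\subsection{Proof of Proposition \ref{upper}}
\subsubsection{Reductions common to both rules}
In both cases $L\asymp L_\rho\le n^2$. By Proposition \ref{equiv} and the monotonicity of $V$ in its second argument, it suffices to prove that
\begin{equation}\label{goal}
\E\big[B(\widetilde h_\rho)+V(\widetilde h_\rho,N)\big]\lesssim\tau:=\rho\,r(N)\qquad\text{for the real number }N:=\rho^{1/\alpha}L.
\end{equation}
By (\ref{scaling}),
\begin{equation}\label{tau}
\tau\gtrsim r(L)\gtrsim n^{-2\alpha}\ge1/n.
\end{equation}
Since $B+V$ is bounded, we may assume that $n\ge n_0$ and that $\tau$ is less than any prescribed constant. We may also discard events of probability $O(\tau)$, and in particular treat the pilot as unlimited. Fix dyadic $h_\circ$ and $\eta_\circ$ with
\[
B(h_\circ)+V(h_\circ,N)\le2\tau/\rho,\qquad B(\eta_\circ)+V(\eta_\circ,L)\le2r(L)\lesssim\tau.
\]

Rosenthal's inequality \cite{Ros} states that, for independent centered variables and $p\ge2$,
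\[
\E\Big|\sum\xi_i\Big|^p\le c_p\Big[\Big(\sum\E\xi_i^2\Big)^{p/2}+\sum\E|\xi_i|^p\Big].
\]
Suppose that $\E|\xi_i|^p\le c_pe^{p\ell}(y_i+y_i^{p/2})$ for all $p\ge2$, as in Lemma \ref{poisson}, and that $0\le w_i\le w$. Then
\begin{equation}\label{rosenthal}
\Big(\E\Big|\sum w_i\xi_i\Big|^p\Big)^{1/p}\le c'_p\,e^\ell\Big(w+\Big(\sum w_i^2y_i\Big)^{1/2}\Big).
\end{equation}

\subsubsection{The case $\rho\le n^{1-\delta}$}
In Steps 1 and 2, we fix a deterministic dyadic pair with $t=(h/\eta)^d\ge\rho^2$. Then $m=L/t\le M/\rho$. We set $S:=B(h)+V(h,m)$, and write $w_Q:=w_C$ for $Q\subset C$. Note that $m\overline P(C)=L\overline p_Q$. The terms $o(1)$ tend to $0$ as $n\to\infty$, uniformly in $f,\rho,h,\eta$.

\medskip\noindent\textbf{Step 1. The conditional mean of $\widehat\Psi$.} A Poisson variable $Y$ with mean $u$ satisfies $\E(Y-u)^{2p}\le c_p(u+u^p)$ for integers $p\ge1$. Hence $\PP(|Y-u|>u/2+n^\varepsilon)\le c'_pun^{-p\varepsilon}$. The means $\nu\overline P(C)$ of the counts $\overline\Pi_h(C)$ add up to at most $n$. So, outside an event of probability $O(n^{-8})$,
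\[
|\overline\Pi_h(C)-\nu\overline P(C)|\le\nu\overline P(C)/2+n^\varepsilon\qquad\text{for all }C\in\Q_h.
\]
We condition on such a value of $\overline\Pi_h$. As $m/\nu\le\ell$, the ratio of $1+m\overline\Pi_h(C)/\nu$ to $1+L\overline p_Q$ lies in $[n^{-2\varepsilon},n^{2\varepsilon}]$. Therefore
\begin{equation}\label{weights}
w_Q^\circ/2\le w_Q\le\min(\rho,n^{2\varepsilon}w_Q^\circ),\qquad w_Q^\circ:=\sqrt\rho+\rho(1+L\overline p_Q)^{-1/2}.
\end{equation}
By Lemma \ref{poisson}(2), the conditional mean of $\widehat\Psi$ is $\Psi=\sum_Qw_Q\psi_Q$, where
\[
\psi_Q\asymp\frac{Mb_Q^2}{1+(Mp_Q^+)^{1/2}+Mb_Q},\qquad p_Q^+:=\int_QK_h^+*f\le\overline p_Q.
\]
In particular,
\begin{equation}\label{psiup}
\Psi\lesssim\rho B(h).
\end{equation}

For a lower bound, set $\sigma_Q:=(1+\sqrt{L\overline p_Q})/L$. Since
\[
\rho\,\frac{1+\sqrt{M\overline p_Q}}{1+\sqrt{L\overline p_Q}}\le w_Q^\circ\le2w_Q\qquad\text{and}\qquad w_Q\ge1,
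\]
we have $w_Q\psi_Q\gtrsim\min(b_Q,b_Q^2/\sigma_Q)$. If $b_Q<\sigma_Q$, then, with $x:=P(Q)+\overline p_Q$, (\ref{cells}) gives $b_Q\le\min(x,1/L+\sqrt{x/L})\le2\chi_L(x)$. In all cases,
\[
b_Q\lesssim w_Q\psi_Q+\chi_L(P(Q))+\chi_L(\overline p_Q).
\]
We use this twice. First, if $P(Q)>2\overline p_Q$, then $P(Q)-2\overline p_Q\le b_Q\lesssim w_Q\psi_Q+\chi_L(P(Q))$, so Lemma \ref{det}(3) gives $V(h,m)\lesssim\Psi+V(\eta,L)$. Second, summing over all $Q$ and using Lemma \ref{det}(2) gives $\sum_Qb_Q\lesssim\Psi+V(\eta,L)+V(h,m)$. With Lemma \ref{det}(4), we obtain a constant $c_1$ such that
\begin{equation}\label{psilow}
S\le c_1\big(\Psi+B(\eta)+V(\eta,L)\big).
\end{equation}

\noindent\textbf{Step 2. Fluctuations and outcome of one test.} Let $z_Q\le\nu(2\overline p_Q+b_Q)$ be the mean of $\Pi_h^+(Q)+\Pi_h^-(Q)$, and let $y_Q:=\min(z_Q,z_Q^2)$. If $b_Q\le\overline p_Q$, then (\ref{weights}) gives
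\[
w_Q^2y_Q\lesssim n^{4\varepsilon}\left(\rho\nu\overline p_Q+\frac{\rho^2\nu^2\overline p_Q^2}{1+L\overline p_Q}\right)\lesssim n^{4\varepsilon}\rho\nu\overline p_Q.
\]
If $b_Q>\overline p_Q$, then $y_Q\lesssim\nu\min(b_Q,Mb_Q^2)\asymp\nu\psi_Q$, and so $w_Q^2y_Q\lesssim\rho\nu w_Q\psi_Q$. Thus
\[
\sum_Qw_Q^2y_Q\lesssim\rho\nu(n^{4\varepsilon}+\Psi).
\]
Apply (\ref{rosenthal}), with $e^\ell=n^\varepsilon$, and Markov's inequality with $p=8/\varepsilon$. Outside an event of probability $O(n^{-8})$,
\begin{align*}
|\widehat\Psi-\Psi|&\le\frac{n^{2\varepsilon}}\nu\Big(\rho+\sqrt{\rho\nu(n^{4\varepsilon}+\Psi)}\Big)\le\frac\Psi2+O\big(n^{4\varepsilon}\sqrt{\rho/n}\big),\\
|\widehat V-\E\widehat V|&\lesssim n^{2\varepsilon-1/2}.
\end{align*}
On the other hand, $S\ge r(M/\rho)\gtrsim(\rho/M)^\alpha$, and $(\rho/n)^{1/2-\alpha}\le n^{-5\varepsilon}$. Hence
\[
|\widehat\Psi-\Psi|\le\Psi/2+o(1)S,\qquad|\widehat V-\E\widehat V|\le o(1)S.
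\]
By Lemma \ref{poisson}(1), $\E\widehat V\asymp V(h,m)$.

If the pair is accepted, then $\Psi\lesssim(\upsilon+o(1))S$. We fix $\upsilon$, and then $n_0$, so that this implies $\Psi\le S/(2c_1)$, and we apply (\ref{psilow}). If the pair is rejected, then $\upsilon V(h,m)\lesssim\Psi+o(1)S$, and we apply (\ref{psiup}). Consequently, for a constant $c_2$ and with probability $1-O(n^{-8})$,
\begin{align}
(h,\eta)\text{ accepted}&\ \Longrightarrow\ B(h)\le2c_1\big(B(\eta)+V(\eta,L)\big),\label{accept}\\
(h,\eta)\text{ rejected}&\ \Longrightarrow\ V(h,M/\rho)\le V(h,m)\le c_2\rho B(h).\label{reject}
\end{align}
The set $\mathcal H$ is independent of the tests. It has at most $n^3$ elements when $\Pi^0$ has at most $n$ points. So, with probability $1-O(1/n)$, both implications hold for all pairs tested by the rule.

\medskip\noindent\textbf{Step 3. The set $\mathcal H$ contains the useful bandwidths.} Let $h$ be dyadic with $M\le h_\circ/h<2M$. By Lemma \ref{det}(3),(1),
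\[
1=V\big(h_\circ,(M/\rho)(h/h_\circ)^d\big)\lesssim V(h,M/\rho)+\tau,\qquad\rho B(h)\lesssim\tau.
\]
As $\tau$ is small, $h$ satisfies
\begin{equation}\label{safe}
V(h,M/\rho)>c_2\rho B(h).
\end{equation}
Let $h_*$ be the largest dyadic $h\le h_\circ$ satisfying (\ref{safe}). Then $n^{-2}h_\circ\le h_*\le h_\circ$.

Next, let $h$ be the larger and $\eta$ the smaller of $h_\circ$ and $\eta_\circ$. Lemma \ref{det}(3) gives $V(h,N(\eta/h)^d)\lesssim V(\eta,N)+B(h)\lesssim\tau$. So $V(h,N(\eta/h)^d)<1$, which forces $(h/\eta)^d<N\le n^q$. Thus $h_\circ$ and $\eta_\circ$ are within a factor $n^5$ of each other.

Finally, let $f_\circ:=\min(f,\|K\|_\infty\eta_\circ^{-d})$. As $K_{\eta_\circ}*f\le\|K\|_\infty\eta_\circ^{-d}$, we have $\|f-f_\circ\|_1\le B(\eta_\circ)$. The cubes of $\Q_{\eta_\circ}$ with $f_\circ$-mass at most $1/L$ have total $f_\circ$-mass at most $V(\eta_\circ,L)$. So the other cubes have total $f_\circ$-mass at least $1/2$. Cut them along the first coordinate into slabs of $f_\circ$-mass between $1/L$ and $2/L$. There are at least $L/4$ slabs. Cut each of them in the same way into three parts of equal $f_\circ$-mass. The middle part has thickness at least $\eta_\circ/(3L\|K\|_\infty)\ge n^{-2}\eta_\circ$.

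Both outer parts of a slab contain a point of $\Pi^0$ with probability $\gtrsim(\nu/L)^2$, independently over the slabs. Since $\nu^2/L\gtrsim n^\delta/\log n$, with probability $1-O(1/n)$ some two points of $\Pi^0$ are at a distance in $[n^{-2}\eta_\circ,\eta_\circ]$. Then $\eta_\circ$ and $h_*$ belong to $\mathcal H$.

\medskip\noindent\textbf{Step 4. Conclusion.} We work on the events of Steps 2 and 3. If $\widetilde h_\rho<\eta_\circ$, then $B(\widetilde h_\rho)\lesssim B(\eta_\circ)\lesssim\tau$. Otherwise, the pair $(\widehat h,\eta_\circ)$ was tested and accepted, and (\ref{accept}) gives $B(\widetilde h_\rho)\lesssim B(\widehat h)\lesssim\tau$.

By (\ref{reject}) and (\ref{safe}), no pair $(h_*,\eta)$ is rejected, so $\widehat h\ge h_*$. By Lemma \ref{det}(2),
\[
V(\widetilde h_\rho,N)\le V(\rho^{-2/d}h_*,N)\le V(h_*,N/\rho^2).
\]
If $h_*=h_\circ$, this is at most $\rho V(h_\circ,N)\le2\tau$. Otherwise $2h_*\le h_\circ$ and $2h_*$ violates (\ref{safe}). As $N/\rho^2\ge M/\rho$,
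\[
V(h_*,N/\rho^2)\le2^{d/2}V(2h_*,M/\rho)\lesssim\rho B(2h_*)\lesssim\rho B(h_\circ)\le2\tau.
\]
This proves (\ref{goal}).

\subsubsection{The case $\rho>n^{1-\delta}$}
Let $\widehat h:=\min\{h\in\mathcal H':\widehat U(h)\ge T\}$, with $\min\emptyset=\infty$, and set
\[
U(h):=\nu\sum_{C\in\Q_h}P(C)\min(1,MP(C)).
\]
On the dyadic numbers, $U$ is nondecreasing and tends to $0$ as $h\to0$. By Lemma \ref{poisson}(2) with $v=0$, and by (\ref{rosenthal}),
\begin{equation}\label{U}
\E\widehat U(h)\asymp U(h),\qquad\E|\widehat U(h)-\E\widehat U(h)|^4\lesssim T(1+U(h))^2.
\end{equation}

\noindent\textbf{Step 1. Location of $\widehat h$.} We claim that, for every dyadic $h$,
\begin{equation}\label{location}
\PP(\widehat h\le h)\lesssim U(h)/T,\qquad\PP(\widehat h>h)\lesssim T/U(h).
\end{equation}

For the first bound, we may assume that $U(h)/T$ is small. By (\ref{U}), $\PP(\widehat U(h')\ge T)\lesssim1/T$ for every dyadic $h'\le h$. The number of cubes occupied by $\Pi^0$ decreases at each element of $\mathcal H'$. So $\mathcal H'\cap(0,h]$ has at most $\sum_{C\in\Q_h}(\Pi^0(C)-1)_+$ elements, and this sum has mean at most $U(h)$. A union bound, conditional on $\Pi^0$, gives the claim.

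For the second bound, we may assume that $U(h)/T$ is large. Set $u:=\E\widehat U(h)$, and let $h'$ be the largest dyadic number less than $h$ with $\E\widehat U(h')\le u/2$. Let $\widehat U^0$ be defined as $\widehat U$, with $\Pi^0$ in place of $\Pi^1$. By (\ref{U}), at any fixed scale at most $h$, each of $\widehat U$ and $\widehat U^0$ is within $u/5$ of its mean with probability $1-O(T/U(h))$. With such a probability $\widehat U^0(h')\ne\widehat U^0(h)$, so that $\mathcal H'$ contains some $h''\in(h',h]$. Given $\Pi^0$, again with such a probability, $\widehat U(h'')\ge u/2-u/5\ge T$. Then $\widehat h\le h$.

\medskip\noindent\textbf{Step 2. The bias.} Let $v:=2r(L)\lesssim\tau$, which we may assume to be at most $1/2$. A cube of $\Q_{\eta_\circ}$ with $P(C)\le1/(4Lv^2)$ satisfies $\chi_L(P(C))\ge2vP(C)$. So these cubes have total mass at most $1/2$, and $U(\eta_\circ)\gtrsim\nu\min(1,1/(\rho v^2))$. By (\ref{location}), (\ref{tau}) and $1-\delta\ge2\alpha$,
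\[
\PP(\widehat h>\eta_\circ)\lesssim1/\rho+v^2\lesssim\tau.
\]
Outside this event, $\widetilde h_\rho=\widehat h$ and $B(\widetilde h_\rho)\lesssim B(\eta_\circ)\lesssim\tau$.

\medskip\noindent\textbf{Step 3. The stochastic term.} Let $\lambda:=\rho^{1/(s+d)}$. For $C\in\Q_{h_\circ}$, Lemma \ref{det}(1) gives
\[
P(C)\le B(\lambda h_\circ)+\|K\|_\infty\lambda^{-d}\lesssim\rho^{-d/(s+d)}\lesssim\rho/M.
\]
The last inequality holds because $(1-\delta)(s+2d)>s+d$. Apply (\ref{cells}) to a dyadic pair $(h_\circ,\eta)$ with $t=(h_\circ/\eta)^d\ge1$. We have $P(Q)\le b_Q+\overline p_Q$ and $M\overline p_Q\lesssim\rho/t$. Therefore
\[
\frac{U(\eta)}T\lesssim\rho\sum_Q(b_Q+M\overline p_Q^2)\lesssim\tau+\frac{\rho^2}t.
\]
By (\ref{location}), $\widehat t:=\max(1,(h_\circ/\widehat h)^d)$ satisfies $\PP(\widehat t\ge t)\lesssim\tau+\rho^2/t$ for all $t>0$. If $\widehat h<\infty$, Lemma \ref{det}(2) gives $V(\widehat h,N)\le\min(1,2\tau\,\widehat t^{\,1/2}/\rho)$. Hence
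\[
\E\big[V(\widehat h,N)\mathbf 1_{\widehat h<\infty}\big]\lesssim\int_0^1\min(1,\tau+\tau^2/x^2)\,dx\lesssim\tau.
\]
This proves (\ref{goal}). \qed

\subsection{Proof of Proposition \ref{lower}}
Let $\mathfrak r$ be the supremum in the statement, and set $\epsilon_0:=1/(20\|K\|_1)$. We may assume that $n$ exceeds a constant. Indeed, a selector may ignore part of its pilot, and $\Phi(n,N)\asymp N^\alpha$ for bounded $n$.

\subsubsection{Steps of the proof}
For a probability measure $\mu$ on $[0,\infty)$ and $j\ge1$, set
\[
\lambda_j(\mu):=2n\int e^{-u}\frac{u^{j-1}}{j!}\,\mu(du),\qquad\text{with }0^0=1.
\]
Call $(\epsilon,u_0)\in[0,\epsilon_0]\times(0,1]$ \emph{feasible} if there are finitely supported probability measures $\mu_0,\mu_1$ on $\{0\}\cup[u_0,\log(en)]$ such that
\[
\mu_0(\{0\})\ge1-\epsilon,\qquad\mu_1(\{0\})=0,\qquad\Delta:=\sum_{j\ge1}|\lambda_j(\mu_0)-\lambda_j(\mu_1)|\le2\epsilon_0.
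\]

\begin{lemma}\label{priors}
If $(\epsilon,u_0)$ is feasible, then
\[
\mathfrak r\gtrsim1\qquad\text{and}\qquad\mathfrak r\left(\epsilon+\Big(\frac n{u_0N}\Big)^\alpha\right)\gtrsim1.
\]
\end{lemma}

\begin{lemma}\label{moments}
The pair $(0,\epsilon_0/(2n))$ is feasible. For every $\rho\in[1,n]$, there is a feasible pair with $\epsilon=\epsilon_0/\rho$ and $n/u_0\asymp L_\rho$.
\end{lemma}

If $N\le N_1$, then $\Phi(n,N)=1$ and we use $\mathfrak r\gtrsim1$. If $N_1\le N\le n^q$, then $N=N_\rho$ for some $\rho\in[1,n]$ by continuity, and the lemmas give $\mathfrak r\gtrsim\rho\asymp\Phi(n,N)$, by (\ref{param}). If $N\ge n^q$, the first pair of Lemma \ref{moments} gives $\mathfrak r\gtrsim(N/n^2)^\alpha$. \qed

\subsubsection{Proof of Lemma \ref{priors}}
\textbf{Step 1. Two priors.} Let $g$ be a fixed smooth density supported in $[-1,1]^d$, and let $g_\omega:=\omega^{-d}g(\cdot/\omega)$ for $\omega\in(0,1)$. For $\mu\in\{\mu_0,\mu_1\}$, let $\{(x_i,v_i)\}$ be a Poisson process on $\R^d\times(0,\infty)$ with intensity $2n\,g(x)dx\,u^{-1}\mu(du)$. Set
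\[
\Xi:=\mu(\{0\})g(x)dx+\frac1{2n}\sum_iv_i\delta_{x_i},\qquad f:=\frac{\Xi*g_\omega}{\Xi(\R^d)}.
\]
The mass $\Xi(\R^d)$ has mean $1$ and variance at most $\log(en)/(2n)$. The number of atoms is a Poisson variable with mean at most $2n/u_0$. Let $\mathcal E$ be the event that $\Xi(\R^d)\ge3/4$ and that there are at most $D:=4n/u_0$ atoms. By Chebyshev's inequality, $\PP(\mathcal E)=1-O(\log(n)/n)$. Let $\PP_0$ and $\PP_1$ be the joint laws of $f$ and the data, for $\mu_0$ and $\mu_1$, when $\Xi$ is conditioned on $\mathcal E$.

\medskip\noindent\textbf{Step 2. The pilot does not separate the priors.} Draw $\Xi$ without conditioning, and then a Poisson process with intensity $2n\Xi$. By the marking theorem, its points of multiplicity $j=1,2,\dots$ form independent Poisson processes with intensities $\lambda_j(\mu)g$. So its laws under $\mu_0$ and $\mu_1$ are at total variation distance at most $\Delta$.

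Given $\Xi$ in $\mathcal E$, this process has at least $n$ points, counted with multiplicity, with probability $1-O(1/n)$. List them in random order, keep the first $n$, and add to each an independent vector with density $g_\omega$. The result is an $n$-sample from $f$. Hence, for $n$ large and for every $\omega$, the laws of the pilot under $\PP_0$ and $\PP_1$ are at distance at most $3\epsilon_0$. In particular,
\begin{equation}\label{fraction}
|\E_0\mathfrak p-\E_1\mathfrak p|\le3\epsilon_0,\qquad\mathfrak p:=\frac1N\,\#\{k\le N:h_k\le\sqrt\omega\}.
\end{equation}

\noindent\textbf{Step 3. No sequence of bandwidths suits both priors.} Here $o(1)$ refers to $\omega\to0$, with $n$ and $N$ fixed. Under $\PP_1$, the support $\mathcal S$ of $f$ has volume at most $D(2\omega)^d$. A kernel with $h_k>\sqrt\omega$ has integral at most $\|K\|_\infty D2^d\omega^{d/2}$ on $\mathcal S$. Thus
\begin{equation}\label{loss1}
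\|\widehat f_{N,\mathbf h}-f\|_1\ge1-\int_{\mathcal S}\widehat f_{N,\mathbf h}\ge1-\|K\|_1\mathfrak p-o(1).
\end{equation}

Under $\PP_0$, $f$ is the sum of $(1-\vartheta)g*g_\omega$ and of a nonnegative function of integral $\vartheta$, where $\E_0\vartheta\le4\epsilon/(3\PP(\mathcal E))\le2\epsilon$. So every set of volume $o(1)$ has $f$-mass at most $\vartheta+o(1)$. Let $I$ be the set of $k\le N$ such that $h_k\le\sqrt\omega$ and $|X_k-X_l|>\omega^{1/8}$ for all other $l\le N$. Then $\E_0(\#I)/N\ge\E_0\mathfrak p-2\epsilon-o(1)$.

Let $\mathcal S'$ be the union of the balls of radius $\omega^{1/4}$ centered at the $X_k$, $k\in I$. For $k\in I$,
\[
\int_{\mathcal S'}K_{h_k}(\cdot-X_k)\ge1-\int_{|x|>\omega^{-1/4}}|K|=1-o(1).
\]
For $l\notin I$, the distance from $X_l$ to $\mathcal S'$ is at least $\omega^{1/8}/2$. Since $\sup_h|K_h(x)|\lesssim|x|^{-d}$, we get $\int_{\mathcal S'}|K_{h_l}(\cdot-X_l)|\lesssim N\omega^{d/8}=o(1)$. Integrating $\widehat f_{N,\mathbf h}-f$ on $\mathcal S'$ gives
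\begin{equation}\label{loss0}
\E_0\|\widehat f_{N,\mathbf h}-f\|_1\ge\E_0\mathfrak p-4\epsilon-o(1).
\end{equation}
No independence between $\mathbf h$ and $(X_k)$ was used. By (\ref{fraction})--(\ref{loss0}), for $\omega$ small enough,
\begin{equation}\label{loss}
\|K\|_1\E_0\|\widehat f_{N,\mathbf h}-f\|_1+\E_1\|\widehat f_{N,\mathbf h}-f\|_1\ge1-7\epsilon_0\|K\|_1-o(1)\ge\frac12.
\end{equation}
Since $R_N^*(f)\le1+\|K\|_1$, this gives $\mathfrak r\gtrsim1$.

\medskip\noindent\textbf{Step 4. The oracle risks.} By Assumption \ref{kernel}, the moments of $K$ of orders $1,\dots,s-1$ vanish. Taylor's formula then gives $\|K_h*g_\omega-g_\omega\|_1\lesssim(h/\omega)^s$ and $\|K_h*g-g\|_1\lesssim h^s$. If $f$ charges at most $A$ cubes of $\Q_h$, then $V(h,N)\le\sqrt{A/N}$. We apply Proposition \ref{equiv}.

Under $\PP_0$, $f$ is supported in $[-2,2]^d$, and $h=N^{-1/(2s+d)}$ gives $R_N^*(f)\lesssim\vartheta+N^{-\alpha}$. Under $\PP_1$, if $D\le N$, take $h=\omega(D/N)^{1/(2s+d)}$. Then $A\lesssim D(\omega/h)^d$, and so $R_N^*(f)\lesssim(D/N)^\alpha$. This bound is trivial if $D>N$. Hence the left-hand side of (\ref{loss}) is $\lesssim\mathfrak r(\epsilon+(D/N)^\alpha)$. \qed

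\subsubsection{Proof of Lemma \ref{moments}}
For $\mu_0=\delta_0$ and $\mu_1=\delta_{u_0}$, we have $\Delta\le4n(1-e^{-u_0})\le4nu_0$. This proves the first claim.

For the second, set $\epsilon:=\epsilon_0/\rho$, $m:=\lceil\log(en/\rho)\rceil$ and $x_0:=\epsilon/(20m^2)$. Let $\mathcal T$ be the Chebyshev polynomial of degree $m$ defined by $\mathcal T(\sin^2\theta)=\cos(2m\theta)$. Its roots $x_j=\sin^2((2j-1)\pi/(4m))$, $1\le j\le m$, satisfy
\[
\sqrt{x_j}\ge\frac j{2m},\qquad x_j\ge2x_0,\qquad|\mathcal T'(x_j)|\ge\frac m{\sqrt{x_j}}.
\]
Let $W(x):=x(x-x_0)\mathcal T(x)$, and give each root $x$ of $W$ the mass $1/W'(x)$. By Lagrange's interpolation formula, this signed measure annihilates the polynomials of degree at most $m$. Its mass at $0$ is $-1/x_0$, its mass at $x_0$ is positive, and
\[
\sum_{j=1}^m\frac1{|W'(x_j)|}\le\sum_{j=1}^m\frac2{mx_j^{3/2}}\le16m^2\sum_{j\ge1}j^{-3}\le\frac\epsilon{x_0}.
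\]
Normalize its negative and positive parts, which have the same mass, and let $\mu_0$ and $\mu_1$ be their images under multiplication by $\Lambda:=m/20$. Then $\mu_0(\{0\})\ge1-\epsilon$ and $\mu_1(\{0\})=0$. We may take $u_0:=\Lambda x_0=\epsilon/(400m)$, and so $n/u_0\asymp L_\rho$.

The moments of $\mu_0$ and $\mu_1$ agree up to order $m$. Each measure gives mass at most $\epsilon$ to $\{\Lambda x_1,\dots,\Lambda x_m\}$, so its moment of order $i\ge1$ lies in $[0,2\epsilon\Lambda^i]$. Expanding $e^{-u}$ in the definition of $\lambda_j$ gives
\[
\Delta\le4n\epsilon\sum_{i>m}\frac{(2\Lambda)^i}{i!}\le4n\epsilon\sum_{i>m}\Big(\frac e{10}\Big)^i\le4n\epsilon e^{-m}\le2\epsilon_0.
\]
Hence $(\epsilon,u_0)$ is feasible. \qed

\subsection{Proof of Theorem \ref{main}}
The lower bound is Proposition \ref{lower}, with equal bandwidths and an independent pilot. For the upper bound, we apply Proposition \ref{upper}.

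If $N_1\le N\le n^q$, choose $\rho$ with $N_\rho=N$ and use (\ref{param}). If $N\ge n^q$, choose $\rho=n$, which gives the factor $n(N/n^q)^\alpha=(N/n^2)^\alpha$. If $N<N_1$, choose $\rho=1$ and use only $n'$ pilot observations, where $n'$ is the largest integer with $n'\log(en')\le N$. Then $n'\log(en')\asymp N$, and the factor is bounded. \qed

\subsection{Proof of Theorem \ref{recursive}}
The bandwidths $h_1,\dots,h_k$ of a sequence following the schedule are $n(k)$-selectors. So the lower bound follows from Proposition \ref{lower}.

For the upper bound, let $\widetilde h^{(j)}$ be the selector given by Theorem \ref{main} for the pilot $X_1,\dots,X_{n(2^j)}$ and the sample size $2^j$. If $n(2^j)=0$, take $\widetilde h^{(j)}=1$, whose factor is $\lesssim\Phi(0,2^j)$ by (\ref{scaling}). Set $h_k:=\widetilde h^{(j)}$ for $2^j\le k<2^{j+1}$. This bandwidth is independent of the observations to which it is applied. By Proposition \ref{equiv}, $iR_i(f,h)\lesssim2^jR_{2^j}(f,h)$ for $i\le2^j$, which covers an incomplete last block. The triangle inequality and (\ref{scaling}) give, for $k\le N$,
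\begin{align*}
\E\|\widehat f_{k,\mathbf h}-f\|_1&\lesssim\sum_{j:2^j\le k}\frac{2^j}k\,\Phi(n(2^j),2^j)\,r(2^j)\\
&\lesssim\max_{i\le N}\Phi(n(i),i)\;r(k)\sum_{j:2^j\le k}(2^j/k)^{1-\alpha}.
\end{align*}
The last sum is bounded, and $r(k)\asymp R_k^*(f)$. \qed

\subsection{Proof of Corollary \ref{times}}
The function $\Phi(n,\cdot)$ is nondecreasing, and its definition gives, for $n\ge1$,
\begin{equation}\label{Phi}
\Phi(n,k)^{q-1}\ge\frac k{qn\log(en)},\qquad\Phi(n,k)^{q-1}\le\max\Big\{1,\frac k{n\log(en)}\Big\}\quad\text{if }k\le n^3.
\end{equation}

(1) Here constants may depend on $J$. Allow repeated times $1\le t_1\le\dots\le t_J\le t_{J+1}:=N$. By Theorem \ref{recursive}, the best factor for these times has the order of
\[
\rho':=\max\Big\{t_1^\alpha,\ \max_{j\le J}\Phi(t_j,t_{j+1})\Big\}.
\]
Define $\rho$ by $N=\rho^{q-2+J(q-1)}\log^JN$. This is the announced order. We have $t_1\le\rho'^{\,q-2}$, and $t_{j+1}\lesssim t_j\rho'^{\,q-1}\log N$ by (\ref{Phi}). Hence $\rho'\gtrsim\rho$.

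Conversely, take $t_1:=\lceil\rho^{q-2}\rceil$ and $t_{j+1}:=\min(N,\lceil t_j\rho^{q-1}\log N\rceil)$. Then $t_{J+1}=N$. For $N$ large, $t_{j+1}\le t_j^3$ and $\log t_j\asymp\log N$. So $\rho'\lesssim\rho$ by (\ref{Phi}).

(2) By (\ref{Phi}), $\Phi(t_j,t_{j+1})$ is bounded if and only if $t_{j+1}=O(t_j\log t_j)$. Under this condition, $\log t_{j+1}-\log t_j\le\log\log N+O(1)$ whenever $t_j\le N$, which gives the lower bound on the number of selections. The times $t_1=3$, $t_{j+1}=\lceil t_j\log t_j\rceil$ attain it, because they satisfy $\log t_j\sim j\log j$. \qed

\end{document}
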